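# Constrained Linear Regression with Euclidean Projections: Nearly Optimal Algorithms for Every Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching reduces a large constrained least squares problem to a small one with the same conditioning. We study the cost of this remaining problem when the constraint is an arbitrary closed convex set, accessed by Euclidean projection. For a matrix $A$ with singular values $\sigma_1\ge\dots\ge\sigma_d$ and condition number $\kappa$, the cost is governed by $\Pi(A)=\min_k\{k+\sigma_{k+1}/\sigma_{d-k}\}$. We give an algorithm that finds a $(1+\epsilon)$-approximation with $O(\Pi\log(2\kappa/\epsilon))$ projections. For every matrix whose $\Pi$ exceeds an absolute constant, we prove that all randomized algorithms need $\Omega(\Pi\log(\Pi/\epsilon)/\log\Pi)$ projections. When $\sigma_i=1/i$, our results lower the number of projections from $d$ to $\sqrt d$ and the time after sketching from $d^3$ to $d^{2.5}$, up to logarithmic factors. We also show that no preconditioner removes the logarithmic dependence on $\kappa$ in this model.

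## 1 Introduction

Least squares under a convex constraint includes the LASSO, nonnegative regression and the step of every projected Newton method. The problem is
$$\min_{x\in\mathcal W} f(x)=\|Ax-b\|^2,$$
where $A\in\mathbb R^{n\times d}$ has rank $d$ and $\mathcal W$ is nonempty, closed and convex. Let $x^*$ be the minimizer and $f^*$ the minimum. For $\epsilon\in(0,1]$, we seek $x\in\mathcal W$ with $f(x)\le(1+\epsilon)f^*$.

Randomized preconditioning aims at a running time that does not depend on the condition number. Wang and Xu (2018) showed that a single sketched factor $R$, with $R^TR\approx A^TA$, gives linear convergence through the step
$$x_{t+1}=\arg\min_{x\in\mathcal W}\ \tfrac12\|R(x-x_t)\|^2+\eta\langle\nabla f(x_t),x\rangle .$$
They charge $\mathrm{poly}(d)$ time for it, and also write it as one Euclidean projection, $P_{\mathcal W}(x_t-\eta R^{-1}R^{-T}\nabla f(x_t))$.

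Their analysis uses the first form, and the two forms differ. Take $A=R=\mathrm{diag}(1,2)$, $b=0$, $\eta=\frac12$ and $\mathcal W=\{x_1+x_2=1\}$. The second form always returns $(\frac12,\frac12)$, whereas $x^*=(\frac45,\frac15)$. The first form is itself a constrained regression, as badly conditioned as the original.

For many sets, Euclidean projection is the operation we have. This paper asks how many such projections constrained regression requires, and answers the question for each matrix separately, up to logarithmic factors. Put
$$\rho_k=\begin{cases}\sigma_{k+1}/\sigma_{d-k},&0\le k<d/2,\\ 1,&k\ge d/2,\end{cases}\qquad\quad \Pi=\Pi(A)=\min_{k\ge0}\,(k+\rho_k).$$
Thus $\rho_k$ is the condition number after deleting the $k$ largest and $k$ smallest singular values, and $\Pi\le\min\{\kappa,\lceil d/2\rceil+1\}$. The contributions are the following.

- **An algorithm adapted to the spectrum.** $O(\Pi\log(2\kappa/\epsilon))$ projections suffice for every convex set (Theorem 2). Outliers at both ends of the spectrum have an additive cost, as they do for conjugate gradients on linear systems.
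- **A faster solver.** Combined with one sketch, a second algorithm takes $\tilde O(\Pi)$ projections and $\tilde O(\mathrm{nnz}(A)+d^\omega+d^2\Pi+\Pi^{4.5})$ time (Theorem 4).
- **A lower bound for every matrix.** Randomized algorithms need $\Omega(\Pi\log(\Pi/\epsilon)/\log\Pi)$ projections (Theorem 5 and Corollary 6). For a fixed $A$ and $\epsilon\to0$, this is within $O(\log\Pi)$ of the upper bound. Moreover, no number of projections depending only on $d$ suffices in general, even for a 2-approximation.

| Method | Projections | Time |
|---|---|---|
| Accelerated projected gradient, ADMM | $\tilde O(\kappa)$ | $\tilde O(d^2\kappa)$ |
| Cutting planes | $\tilde O(d)$ | $\tilde O(d^3)$ |
| **Algorithm 1** | $O(\Pi\log\frac{2\kappa}\epsilon)$ | not bounded here |
| **Algorithm 2** | $\tilde O(\Pi)$ | $\tilde O(d^2\Pi+\Pi^{4.5})$ |
| **Lower bound** | $\Omega(\Pi\log\frac\Pi\epsilon/\log\Pi)$ | |

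*Table 1: Cost for a general convex set. Times exclude the projections and a common $\tilde O(\mathrm{nnz}(A)+d^\omega)$ for the sketch and the gradients. The lower bound assumes that $\Pi$ exceeds an absolute constant. Remark 1 removes the term $\Pi^{4.5}$ using a recent preprint.*

## 2 Related Work

The sketching methods of Pilanci and Wainwright (2016), Yang et al. (2016) and Wang and Xu (2018) pass a $d$-dimensional constrained problem to a separate solver. We focus on solvers that work for every convex set.

For upper bounds, accelerated projected gradient (Nesterov 2004) and ADMM (Giselsson and Boyd 2017) use $\tilde O(\kappa)$ projections. Cutting-plane methods use $\tilde O(d)$ (Lee, Sidford and Wong 2015; Jiang et al. 2020). Obozov and Gasnikov (2026) determine the gradient complexity in terms of dimension and condition number, using a regularized determinant potential.

Conjugate gradients pays additively for outliers (Axelsson and Lindskog 1986), but its analysis needs linearity. Becker, Fadili and Ochs (2019) reduce a proximal step in a diagonal-plus-rank-$k$ metric to root finding in $k$ dimensions. Nesting a low-dimensional solver with an accelerated one, as in Gladin, Alkousa and Gasnikov (2021), multiplies the two costs. The product $(k+1)\rho_k$ gains nothing on power-law spectra, while the sum $k+\rho_k$ does.

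For lower bounds, the classical constructions (Nemirovsky and Yudin 1983; Obozov and Gasnikov 2026) concern local oracles. A projection is not local, since it solves an optimization problem over the whole hidden set. The proximal lower bounds of Woodworth and Srebro (2016) let the dimension grow with the precision. Matrix-vector lower bounds (Braverman et al. 2020; Dereziński, Epperly and Meyer 2026) cannot exceed $d$. In our bound the matrix is prescribed, the dimension is fixed, and the precision is arbitrary.

Several ingredients are borrowed.

- Inequality (1) comes from projection-contraction methods (He 1994; Solodov and Tseng 1996).
- Centroids of log-concave priors appear in Bayes point methods (Gilad-Bachrach, Navot and Tishby 2004).
- Lemma 3 uses inscribed ellipsoids (Tarasov, Khachiyan and Erlikh 1988) and accuracy certificates (Nemirovski, Onn and Rothblum 2010).
- Nesting hard instances across scales goes back to Nemirovsky and Yudin.
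- Lemma 7 exposes a Haar matrix by reflections (Diaconis and Shahshahani 1987). It is related to the hidden Haar theorem of Dereziński, Epperly and Meyer, which treats one-sided products.

## 3 Preliminaries

Vector norms are Euclidean, $H=A^TA$, $\kappa=\sigma_1/\sigma_d$, and $P_S$ is the projection onto $S$. We count exact arithmetic operations, and $\omega\in(2,2.38)$ is a fixed exponent admissible for matrix multiplication. The notation $\tilde O$ hides powers of $\log(2n\kappa/\epsilon)$.

### 3.1 The Projection Model

**Definition 1.** An algorithm knows $A$ and $b$, and learns about $\mathcal W$ by evaluating $P_{\mathcal W}$ at adaptively chosen points. Let $N(A,\epsilon)$ be the least $N$ such that some randomized algorithm with at most $N$ queries returns a feasible $(1+\epsilon)$-approximation with probability at least $2/3$, for every $b$ and $\mathcal W$.

For the upper bounds, let $k$ attain the minimum in $\Pi$ and write $\rho=\rho_k$. Rescale $(A,b)$ so that $\sigma_{k+1}\sigma_{d-k}=1$, or so that $\sigma_1=1$ if $k\ge d/2$. Then the following holds.

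**(N)** All singular values lie in $[1/\kappa,\kappa]$. All but at most $2k$ of them, and at least one, lie in $[\rho^{-1/2},\rho^{1/2}]$.

Each of the following vectors costs one projection:
$$r(x)=x-P_{\mathcal W}\big(x-A^T(Ax-b)\big),\qquad x^+=P_{\mathcal W}\big(x-\kappa^{-2}A^T(Ax-b)\big).$$

**Lemma 1.** Assume (N). For any $x\in\mathbb R^d$, with $e=x-x^*$ and $r=r(x)$,
$$\langle r,(I+H)e\rangle\ge\|r\|^2+\|Ae\|^2,\tag{1}$$
$$\|r\|\le\|(I+H)e\|\le2\kappa\|Ae\|\le4\kappa^2\|r\|,\tag{2}$$
$$f(x^+)-f^*\le\kappa^4\|Ae\|^2.\tag{3}$$
If $x\in\mathcal W$, then also $\|Ae\|^2\le f(x)-f^*$.

All proofs are in the appendices.

### 3.2 Log-concave Measures

We use three standard facts.

- **(F1)** Under a log-concave probability density, every closed halfspace containing the centroid has mass at least $1/e$ (Lovász and Vempala 2007).
- **(F2)** Under a centered Gaussian, an intersection of symmetric slabs has mass at least the product of their masses (Šidák 1967).
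- **(F3)** If $\gamma=\mathcal N(0,s^2I)$ and $C=-C$, then $\gamma(C+h)\ge e^{-\|h\|^2/(2s^2)}\gamma(C)$. This follows by averaging the density at $h+z$ and $h-z$.

## 4 Two-block Localization

### 4.1 Main Idea

Change variables to $u=(I+H)x$. Let $Y$ be the span of the right singular vectors with singular values in $[\rho^{-1/2},\rho^{1/2}]$, and let $X=Y^\perp$, so that $\dim X\le2k$. By (1), the unit vector $a=r/\|r\|$ satisfies
$$\langle a,u-u^*\rangle\ge2\|Ae\|\ge\rho^{-1/2}\|P_Y(u-u^*)\|.\tag{4}$$
One projection therefore gives a cut with a margin proportional to the error in $Y$.

We cut through the centroid of a measure that is uniform in $X$ and Gaussian in $Y$. Each cut removes a constant fraction of the mass. The Gaussian is narrow enough that its fluctuations usually stay within the margin. Consequently, mass $e^{-O(k+\rho)}\cdot0.95^T$ survives $T$ cuts unless the set of candidates shrinks in one of the two blocks. This is why the two costs add.

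### 4.2 Algorithm

**Algorithm 1: TwoBlock$(A,b,\epsilon)$**

1. Set $x_0=P_{\mathcal W}(A^\dagger b)$ and $r_0=\|r(x_0)\|$. If $r_0=0$, return $x_0$.
2. Set $\eta=\sqrt\epsilon/(4\kappa^5)$ and $T=\lceil8k+1300\rho\rceil$. Let $K$ be the ball of radius $8\kappa^2r_0$ about $(I+H)x_0$.
3. Start a phase. Let $D=\operatorname{diam}P_YK$ and $s=D/(32\sqrt\rho)$, and pick $\bar y\in P_YK$. Set $\mu=\mathrm{Unif}(P_XK)\otimes\mathcal N(\bar y,s^2I_Y)$ and $Q=\mathbb R^d$.
4. For $t=1,\dots,T$:
   - Let $u_t$ be the centroid of $\mu$ restricted to $Q$, and $x_t=(I+H)^{-1}u_t$.
   - If $\|r(x_t)\|\le\eta r_0$, return $x_t^+$. Otherwise set $a_t=r(x_t)/\|r(x_t)\|$.
   - Intersect $Q$ with $\{u:\langle a_t,u_t-u\rangle\ge0\}$.
   - Intersect $K$ with $\{u:\langle a_t,u_t-u\rangle\ge\frac1{2\sqrt\rho}\|P_Y(u_t-u)\|\}$.
5. Go to Step 3.

**Theorem 2.** Algorithm 1 is deterministic and returns a feasible $(1+\epsilon)$-approximation after $O(\Pi(A)\log(2\kappa/\epsilon))$ projections.

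### 4.3 Reducing the Running Time

Centroids are expensive to compute, and so is a pass over $A$ for every query. We avoid both at the price of logarithmic factors. The passes are saved by the outer iteration of Wang and Xu.

Consider an inner problem with a square matrix $R$ satisfying (N). In the coordinates $z=Rx$, the first inequality of (4) reads
$$\langle Ba,z-z^*\rangle\ge\|z-z^*\|,\qquad B=\tfrac12(R+R^{-T}).\tag{5}$$
The singular values of $B$ are $(\sigma_i+\sigma_i^{-1})/2$. So $\|B\|\le\kappa$, and at most $2k$ of them exceed $\sqrt\rho$.

**Lemma 3.** Let $B$ have these two properties, and let an oracle answer each query $z_t$ with $g_t=Ba_t$ for some unit vector $a_t$. Using at most $T=O(\rho+k\log2\kappa)$ queries and $\tilde O(dT^2+T^{4.5})$ further operations, one can find convex weights $\lambda_t$ such that
$$\sum_t\lambda_t\langle g_t,z_t-z\rangle\le\tfrac12\qquad\text{for all }\|z\|\le1.$$

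If $\|z^*\|\le1$, then (5) gives $\|\sum_t\lambda_tz_t-z^*\|\le\frac12$. After a translation and a rescaling, Lemma 3 thus halves any known bound on the error.

**Algorithm 2: SketchAndCut$(A,b,\epsilon)$**

1. Sketch $[A,b]$ once, obtaining a triangular factor $R$ and the unconstrained sketched solution $\tilde x$. Set $x_0=P_{\mathcal W}(\tilde x)$.
2. For $i=0,1,\dots,O(\log(2\kappa/\epsilon))$:
   - Form the model $m_i(x)=f(x_i)+\langle\nabla f(x_i),x-x_i\rangle+\|R(x-x_i)\|^2$.
   - Starting from $x_i$, apply Lemma 3 to $\min_{\mathcal W}m_i$ a total of $O(\log2\kappa)$ times.
   - Apply the map $x\mapsto x^+$ of this problem to the result, and call the outcome $x_{i+1}$.
3. Return the last iterate.

**Theorem 4.** With probability at least $0.9$, Algorithm 2 returns a feasible $(1+\epsilon)$-approximation using $\tilde O(\Pi)$ projections and $\tilde O(\mathrm{nnz}(A)+d^\omega+d^2\Pi+\Pi^{4.5})$ further operations.

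## 5 A Lower Bound for Every Matrix

**Theorem 5.** There are absolute constants $c,k_0>0$ such that, for every $A$, every $k\ge k_0$ with $\rho_k\ge10^6k$, and every $\epsilon\in(0,1]$,
$$N(A,\epsilon)\ge c\,\frac{k\log(\rho_k/\epsilon)}{\log k}.$$

For $k=\lfloor\Pi/(2\cdot10^6)\rfloor$ we have $\rho_k\ge\Pi-k\ge\Pi/2\ge10^6k$. Together with Theorem 2, this gives part (a) below. For part (b), take $\lfloor d/2\rfloor$ singular values equal to $\kappa$, the others equal to $1$, and $k=\lfloor d/2\rfloor-1$.

**Corollary 6.** There are absolute constants $c,C>0$ for which the following hold.

(a) Every $A$ with $\Pi\ge C$ satisfies
$$c\,\Pi\,\frac{\log(\Pi/\epsilon)}{\log\Pi}\ \le\ N(A,\epsilon)\ \le\ C\,\Pi\log\frac{2\kappa}\epsilon .$$

(b) If $d\ge C$ and $\kappa\ge10^6d$, some matrix with condition number $\kappa$ has $N(A,\epsilon)\ge c\,d\log(\kappa/\epsilon)/\log d$.

The hard set is the epigraph of a function with nested levels. Level $j$ is built from a random rotation $U_j$ of $\mathbb R^k$, with $k$ odd. The next level is hidden in a small ball whose position encodes the axis of $U_j$. Until an answer falls in this ball, a symmetry argument simulates any projection by six products with $U_j$ or $U_j^T$. Each level then costs $\Omega(k)$ queries, by the following lemma.

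**Lemma 7.** Let $k\ge12$ be odd, let $U$ be Haar distributed in $SO(k)$, and let $v$ be a unit vector with $Uv=v$. Suppose that an algorithm makes $m$ adaptive products with $U$ or $U^T$, where $1\le m\le k/4$, and outputs a subspace $F$ with $\dim F\le m$. Then $\mathbb E\|P_Fv\|^2\le20m/k$.

## 6 Examples

**Power laws.** If $\sigma_i=i^{-\alpha}$ for a fixed $\alpha>0$, then $\Pi=\Theta(d^{\alpha/(1+\alpha)})$. By Corollary 6, this is the optimal number of projections up to logarithms. The earlier bounds give $d^{\min\{\alpha,1\}}$, which is polynomially larger for every $\alpha$. At $\alpha=1$, Theorem 4 gives time $\tilde O(\mathrm{nnz}(A)+d^{2.5})$.

**Square Gaussian matrices.** Typically $\sigma_{d-k}=\Theta((k+1)/\sqrt d)$ (Szarek 1991). Hence $\kappa=\Theta(d)$, while $\Pi=\Theta(\sqrt d)$.

**Averaged condition numbers.** For $k<d/2$ we have $\rho_k\le\|A\|_F\|A^\dagger\|_F/(k+1)$. Hence every matrix has $\Pi\le2\sqrt{\|A\|_F\|A^\dagger\|_F}$.

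## 7 Conclusion

Up to logarithmic factors, the number of Euclidean projections needed for constrained regression with matrix $A$ is $\Pi(A)$. This can be polynomially smaller than both the dimension and the condition number. Whether the factor $\log\Pi$ can be removed from the lower bound remains open. That bound concerns sets known only through projections, so an explicitly described set may be easier. The constants are large, and we make no claim about practical performance.

## Appendix A: Proofs for Algorithm 1

**Proof of Lemma 1.** Let $G(x)=A^T(Ax-b)$ and $p=x-r$. The optimality conditions for $p$ and for $x^*$ give
$$\langle x-G(x)-p,\ p-x^*\rangle\ge0,\qquad\langle G(x^*),\ p-x^*\rangle\ge0.$$
Their sum is $\langle r-He,\ e-r\rangle\ge0$, which is (1).

The first inequality of (2) follows from (1). The second follows from $(1+\sigma_i^2)/\sigma_i\le2\kappa$. Using the second in (1) gives $\|Ae\|^2\le2\kappa\|r\|\|Ae\|$, which is the third.

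The point $x^+$ minimizes the majorant $f(x)+\langle\nabla f(x),y-x\rangle+\kappa^2\|y-x\|^2$ of $f(y)$ over $y\in\mathcal W$. Comparing with $y=x^*$ gives $f(x^+)-f^*\le\kappa^2\|e\|^2\le\kappa^4\|Ae\|^2$.

Finally, $f(x)-f^*=2\langle G(x^*),e\rangle+\|Ae\|^2$, and the first term is nonnegative on $\mathcal W$. ∎

**Proof of Theorem 2.** *Correctness.* Let $\hat x=A^\dagger b$. Since $\|x_0-\hat x\|\le\|x^*-\hat x\|$,
$$f(x_0)=f(\hat x)+\|A(x_0-\hat x)\|^2\le f(\hat x)+\kappa^2\|A(x^*-\hat x)\|^2\le\kappa^2f^*.$$
At termination, (2) gives $\|A(x_t-x^*)\|\le4\kappa^2\eta\|A(x_0-x^*)\|$. By Lemma 1, $f(x_t^+)-f^*\le16\kappa^{10}\eta^2f^*=\epsilon f^*$.

*The set $K$ always contains the ball of radius $\eta r_0/3$ about $u^*$.* This holds initially by (2). The function
$$u\mapsto\langle a_t,u_t-u\rangle-\tfrac1{2\sqrt\rho}\|P_Y(u_t-u)\|$$
is concave and $\frac32$-Lipschitz. By (4) and (1), its value at $u^*$ is at least $\frac12\langle a_t,u_t-u^*\rangle\ge\frac12\|r(x_t)\|>\eta r_0/2$. So every update preserves both the ball and convexity.

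*Progress in a phase.* Let $K$ and $K'$ be the sets before and after a completed phase, and let $p=\dim X$. We claim that
$$\operatorname{diam}P_YK'\le D/2\qquad\text{or}\qquad\operatorname{vol}(P_XK')<2^{-p}\operatorname{vol}(P_XK).\tag{6}$$
When $p=0$, both volumes are taken to be $1$.

Suppose that the first alternative fails, and choose $u',u''\in K'$ with $\|P_Y(u'-u'')\|\ge D/2$. For $u\in K'$ put $\tilde u=\frac12u+\frac14u'+\frac14u''\in K'$. For every cut of the phase,
$$\langle a_t,u_t-\tilde u\rangle\ge\frac{\|P_Y(u_t-u')\|+\|P_Y(u_t-u'')\|}{8\sqrt\rho}\ge\frac D{16\sqrt\rho}=2s.$$
Hence the final $Q$ contains $\tilde u+C$, where $C=\{z\in Y:|\langle a_t,z\rangle|\le2s\text{ for all }t\le T\}$.

Since $\|P_Y\tilde u-\bar y\|\le D$, facts (F2) and (F3) show that the fiber of $Q$ over $P_X\tilde u$ has Gaussian mass at least $e^{-512\rho}\,0.95^T$. As $u$ varies, $P_X\tilde u$ fills a translate of $\frac12P_XK'$ inside $P_XK$. With (F1), this gives
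$$2^{-p}\,\frac{\operatorname{vol}(P_XK')}{\operatorname{vol}(P_XK)}\,e^{-512\rho}\,0.95^T\le\mu(Q)\le(1-1/e)^T.$$
The volume ratio is thus at most $2^pe^{512\rho}(2/3)^T$. This is less than $2^{-p}$, because $(2/3)^{8k}\le4^{-2k}$ and $(2/3)^{1300}<e^{-512}$. This proves (6).

*Counting.* The sets $K$ decrease and stay between two balls whose radii have ratio $24\kappa^2/\eta$. So each alternative in (6) occurs at most $\log_2(24\kappa^2/\eta)=O(\log(2\kappa/\epsilon))$ times. Each phase uses at most $T=O(\Pi)$ projections. ∎

## Appendix B: Proofs for Algorithm 2

Let $\mathcal V(Q)$ be the largest volume of an ellipsoid inside a convex body $Q$. The next lemma is a form of the inequality of Tarasov, Khachiyan and Erlikh (1988). We include a proof for completeness.

**Lemma 8.** If $Q'$ is obtained by cutting $Q$ through the center of an inscribed ellipsoid of volume at least $0.99\,\mathcal V(Q)$, then $\mathcal V(Q')\le0.9\,\mathcal V(Q)$.

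**Proof.** Take that ellipsoid to be the unit ball $\mathbb B$, with volume normalized to $1$, and let $Q'=Q\cap\{\xi_1\ge0\}$. Let $c+E\mathbb B\subseteq Q'$ with $E\succ0$, and let $\theta$ be the least eigenvalue of $E$. Since $\frac c2+\frac{I+E}2\mathbb B\subseteq Q$,
$$\det E\cdot\frac{(1+\theta)^2}{4\theta}\le\mathcal V(Q)^2.$$

Let $h$ be the support function of $Q-c/2$. Then $h(a)+\frac12\langle a,c\rangle\ge\|a\|$ and $h(a)-\frac12\langle a,c\rangle\ge\|Ea\|$. Multiplying gives $h(a)^2\ge a^T(E+cc^T/4)a$, so $\det(E+cc^T/4)\le\mathcal V(Q)^2$. Also $c_1\ge\|Ee_1\|\ge E_{11}$, so $c^TE^{-1}c\ge c_1^2/E_{11}\ge\theta$. Therefore
$$\det E\cdot(1+\theta/4)\le\mathcal V(Q)^2.$$

One of the two factors multiplying $\det E$ is at least $9/8$. Hence $\det E\le\frac89\mathcal V(Q)^2\le0.9\,\mathcal V(Q)$. ∎

**Proof of Lemma 3.** *Stopping rule.* After each query, minimize $\sum\lambda_t\langle g_t,z_t\rangle+\|\sum\lambda_tg_t\|$ over convex weights to accuracy $1/4$. Stop if the value found is at most $1/2$. If we do not stop, the minimax theorem gives a point $z^\circ$ in the span of the $g_t$ with
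$$\|z^\circ\|\le1,\qquad\langle g_t,z_t-z^\circ\rangle\ge\tfrac14\quad\text{for all queries so far.}\tag{7}$$

*Queries.* Let $q_1,q_2,\dots$ be the Gram–Schmidt vectors of $g_1,g_2,\dots$, with $q_t=0$ if $g_t$ lies in the span of its predecessors. Define
$$\Delta=\Big\{\xi\in\mathbb R^{2T}_{\ge0}:\sum_i\xi_i\le100\sqrt T\Big\},\qquad\Phi\xi=\sum_{i\le T}(\xi_i-\xi_{T+i})q_i,$$
and $Q_t=\{\xi\in\Delta:\langle g_i,z_i-\Phi\xi\rangle\ge0\text{ for }i\le t\}$.

The polytope $Q_{t-1}$ is known before query $t$. It is invariant under exchanging $\xi_i$ and $\xi_{T+i}$ for all $i\ge t$. Compute an inscribed ellipsoid $c+E\mathbb B$ with $E\succ0$ and volume at least $0.99\,\mathcal V(Q_{t-1})$. Average $(c,E)$ with its image under the exchange. The result is inscribed, and its volume is no smaller because $\log\det$ is concave.

Query $z_t=\Phi c$ at the new center $c$. By symmetry, this point involves only $q_1,\dots,q_{t-1}$. Lemma 8 gives $\mathcal V(Q_t)\le0.9^t\,\mathcal V(\Delta)$.

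*Volume bound.* Assume (7). The largest ellipsoid in $\Delta$ is centered at the centroid, which $\Phi$ maps to $0$. Its semi-axes are at most $50/\sqrt T$, since it is a coordinate projection of the inscribed ball of the regular simplex $\{\xi\in\mathbb R_{\ge0}^{2T+1}:\sum\xi_i=100\sqrt T\}$.

Choose $\xi^\circ\ge0$ with $\Phi\xi^\circ=z^\circ$ and $\sum\xi_i^\circ\le\sqrt T$. Then $\xi^\circ+0.99\Delta\subseteq\Delta$. So $\Delta$ contains an ellipsoid $c+\Sigma^{1/2}\mathbb B$ of volume $0.99^{2T}\mathcal V(\Delta)$, with $\Phi c=z^\circ$ and $\Phi\Sigma\Phi^T\preceq\frac{5000}TI$.

Replace $\Sigma^{-1}$ by $\Sigma^{-1}+16\sum_i\Phi^Tg_ig_i^T\Phi$. By (7), the smaller ellipsoid lies in $Q_t$. If we have not stopped after $T$ queries, comparing the two volume bounds gives
$$\frac T6\le\log\det\Big(I+\frac{C}T\sum_{t\le T}g_tg_t^T\Big),\qquad C=80000.\tag{8}$$
Here $\frac1T\sum g_tg_t^T=BSB^T$ with $S\succeq0$ and $\operatorname{tr}S=1$. Hadamard's inequality in the left singular basis of $B$ bounds the right side of (8) by $2k\log(1+C\kappa^2)+C\rho$. A suitable $T=O(\rho+k\log2\kappa)$ contradicts (8).

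*Time.* Gram–Schmidt and forming the queries cost $O(dT^2)$. Each computation of weights costs $\tilde O(T^3)$ by the cutting-plane method of Lee, Sidford and Wong (2015). Until we stop, the ellipsoid above shows that $Q_t$ has inradius at least $1/\mathrm{poly}(T\kappa)$, and it has $O(T)$ facets. For such a polytope, a $0.99$-maximal ellipsoid costs $\tilde O(T^{3.5})$ operations (Khachiyan and Todd 1993). ∎

**Proof of Theorem 4.** A sparse embedding (Cohen 2016) gives, with probability $0.99$, a matrix $S$ with $\tilde O(d)$ rows and $\|y\|\le\|Sy\|\le2\|y\|$ on the range of $[A,b]$. The factor $R$ of $SA$ and the point $\tilde x$ cost $\tilde O(\mathrm{nnz}(A)+d^\omega)$.

We have $\|A\tilde x-b\|\le2\sqrt{f^*}$ and $\|A(x_0-\tilde x)\|\le\kappa\|A(x^*-\tilde x)\|\le3\kappa\sqrt{f^*}$. Hence $f(x_0)\le25\kappa^2f^*$.

Since $\sigma_i(A)\le\sigma_i(R)\le2\sigma_i(A)$, we have $\Pi(R)\le2\Pi(A)$. Approximate diagonalization of $R^TR$ gives all singular values within a factor of two in time $\tilde O(d^\omega)$ (Banks et al. 2023). So a computable multiple of $R$ satisfies (N), with $\kappa$ and $k+\rho$ enlarged by constant factors. Each query then costs $O(d^2)$ operations and one projection.

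Up to an additive constant, $m_i$ is a least squares objective with matrix $R$. Let $e$ be the error of $x_i$ in this problem. By (2), the computable number $2\kappa\|r(x_i)\|$ lies between $\|Re\|$ and $4\kappa^2\|Re\|$. After $O(\log2\kappa)$ halvings and the final step, Lemma 1 gives
$$m_i(x_{i+1})-m_i^*\le\tfrac12\big(m_i(x_i)-m_i^*\big),\qquad m_i^*=\min_{\mathcal W}m_i.$$

Now $m_i\ge f$ and $m_i(x_i)=f(x_i)$. Evaluating $m_i$ at $x_i+\frac14(x^*-x_i)$ and using $R^TR\preceq4H$ gives $m_i^*\le f(x_i)-\frac14(f(x_i)-f^*)$. Therefore
$$f(x_{i+1})-f^*\le\tfrac78\big(f(x_i)-f^*\big).$$
So $O(\log(2\kappa/\epsilon))$ outer steps suffice, each with one gradient of $f$. Lemma 3 gives the stated costs. ∎

**Remark 1.** The term $\Pi^{4.5}$ can be dropped by using the preprint of Obozov and Gasnikov (2026). Their method takes $O(d^2)$ operations and at most one query per iteration. With origin $0$ and regularizer $\nu I$, their Proposition 4.1 implies that, if (7) holds after $T$ iterations, then
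$$\alpha T\le\tfrac\nu2+\tfrac12\log\det\Big(I+\tfrac{16}\nu\sum_tg_tg_t^T\Big)+O(1)$$
for an absolute $\alpha>0$. Taking $\nu=\alpha T$ gives (8) with other constants. The weights are then computed once, at the end, and the total time is $\tilde O(\mathrm{nnz}(A)+d^\omega+d^2\Pi)$. Nothing else in this paper depends on that preprint.

## Appendix C: Proof of the Lower Bound

### C.1 Random Rotations

For a space $E$ of dimension $p$, let $\mathcal O(E)$ be the set of orthogonal maps of $E$ with determinant $(-1)^{p-1}$. Each has a fixed vector. For a uniformly random element, the fixed space is almost surely a line, which we call the axis. The axis is uniformly distributed, by invariance under conjugation.

**Proof of Lemma 7.** We may assume that the algorithm is deterministic. We maintain the following description after $i$ products.

- The history determines a subspace $E_i$ of dimension $k-i$, orthogonal matrices $O_i,O_i'$, and a linear map $K_i:E_i\to E_i^\perp$.
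- $U=O_i(U_i\oplus I)O_i'$, where $U_i$ is conditionally uniform in $\mathcal O(E_i)$.
- $v$ is parallel to $v_i+K_iv_i$, where $v_i$ is a unit vector on the axis of $U_i$.

Initially $U_0=U$ and $K_0=0$.

The next answer is determined by $U_ie$ or $U_i^Te$ for a known unit vector $e\in E_i$, and we reveal this vector. Transposition preserves the law and the axis, so it suffices to treat $e'=U_ie$. This vector is uniform on the unit sphere of $E_i$.

Let $G$ be the reflection exchanging $e$ and $e'$, and let $E_{i+1}=E_i\cap e^\perp$. Then $GU_i$ fixes $e$. By right invariance, its restriction $U_{i+1}$ is uniform in $\mathcal O(E_{i+1})$ and independent of $e'$.

Since $\langle v_i,e'\rangle=\langle v_i,e\rangle$, we have $Gv_i=v_i$, so $GU_i$ fixes $v_i$. Write $v_i=z+\beta e$ with $z\in E_{i+1}$, and put $\gamma=\langle e,e'\rangle$. Then $z$ lies on the axis of $U_{i+1}$, and $\beta=\langle z,e'\rangle/(1-\gamma)$. The description therefore continues with
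$$K_{i+1}z=K_iz+\frac{\langle z,e'\rangle}{1-\gamma}\,(e+K_ie).$$

Expand $\|K_{i+1}\|_F^2$. The cross term is odd in $e'-\gamma e$, so it has mean zero. With $p=k-i$, the variable $(1+\gamma)/2$ is $\mathrm{Beta}(\frac{p-1}2,\frac{p-1}2)$, so $\mathbb E\frac{1+\gamma}{1-\gamma}=1+\frac2{p-3}\le1+\frac4k$. Conditionally on the history,
$$\mathbb E\|K_{i+1}\|_F^2\le\|K_i\|_F^2-\|K_ie\|^2+\Big(1+\frac4k\Big)\big(1+\|K_ie\|^2\big).$$
Thus $\chi_i=1+\mathbb E\|K_i\|_F^2$ satisfies $\chi_{i+1}\le(1+4/k)\chi_i+1$. Since $m\le k/4$, we get $\chi_m\le3(m+1)\le6m$.

Finally $\|v_m+K_mv_m\|\ge1$, and the axis of $U_m$ is conditionally uniform in $E_m$. Hence
$$\mathbb E\|P_Fv\|^2\le2\,\mathbb E\big(\|P_Fv_m\|^2+\|K_mv_m\|^2\big)\le\frac{2(m+6m)}{k-m}\le\frac{20m}k.\qquad∎$$

Set $\delta=10^{-3}$. Call $U\in SO(k)$ *good* if it fixes a unit vector $v$ such that
$$1\le\sqrt k\,v_1\le1+\delta,\qquad|x_1-v_1\langle v,x\rangle|\le\sqrt k\,\|(I-U)x\|\quad\text{for all }x,\tag{9}$$
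where $v_1$ and $x_1$ now denote first coordinates.

**Lemma 9.** For all large odd $k$, a Haar rotation is good with probability at least an absolute constant $p_0>0$.

**Proof.** The first condition holds with probability bounded below, because $\sqrt k\,v_1$ is asymptotically standard normal.

Write $k=2h+1$. The eigenangles of $U$ in $(0,\pi)$ have intensity $\frac2\pi\sum_{j=0}^{h-1}\sin^2((j+\frac12)\theta)$ (Meckes 2019, Chapter 3). By the Fejér integral,
$$\mathbb E\|(I-U)^\dagger\|_F^2=\frac1\pi\sum_{j=0}^{h-1}\int_0^\pi\frac{\sin^2((j+\frac12)\theta)}{\sin^2(\theta/2)}\,d\theta=\sum_{j=0}^{h-1}(2j+1)=h^2.$$
The eigenangles are independent of the axis. Given the axis, the law of $U$ is invariant under conjugation by rotations of $v^\perp$. So the conditional mean of $\|((I-U)^\dagger)^Te_1\|^2$ is at most $h^2/(k-1)\le k/4$, and this squared norm is at most $k$ with conditional probability at least $3/4$. The second condition then follows from $x_1-v_1\langle v,x\rangle=e_1^T(I-U)^\dagger(I-U)x$. ∎

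### C.2 Proof of Theorem 5

Since $\rho_{k-1}\ge\rho_k$, we may assume that $k$ is odd. Put
$$\rho=\rho_k,\qquad L=100k,\qquad\tau=L^{-3},\qquad s_j=\tau^{j-1}/10.$$
Let $J$ be the largest integer with $5000L^{6J-5}<\rho/\epsilon$. Then $J\ge1$ and $\rho/\epsilon\le5000L^{6J+1}\le L^{9J}$. It therefore suffices to prove $N(A,\epsilon)=\Omega(kJ)$.

**Step 1: the objective.** Rescale $A$ so that $\sigma_{k+1}^2=\rho$ and $\sigma_{d-k}^2=1/\rho$, and use the right singular vectors as coordinates. Let $y\in\mathbb R^k$ be the first $k$ coordinates, $t$ the next one, and $x\in\mathbb R^k$ the last $k$. The set $\mathcal W$ fixes all other coordinates at zero, so we omit them.

Write $w=(x,y)$, and from now on let $H=H_x\oplus H_y$ be the corresponding block of $A^TA$. Thus $H_x\preceq\rho^{-1}I$ and $H_y\succeq\rho I$. Choose $b$ so that
$$f(w,t)=w^THw+\rho\,(t+1/\rho)^2.$$
Let $\zeta(w)=\rho\,w^THw$. On $\{\zeta\le1\}$ define the convex function $\phi=(1-\sqrt{1-\zeta})/\rho$, so that $f(w,-\phi(w))=1/\rho$. Where $\zeta<1$, direct computation gives
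$$\nabla\phi=\frac{Hw}{\sqrt{1-\zeta}},\qquad H\preceq\nabla^2\phi\preceq\frac H{(1-\zeta)^{3/2}},\qquad\zeta\le\|x\|^2+\|H_yy\|^2.\tag{10}$$
In particular, $\|H_yy\|\le\|\nabla\phi(w)\|$.

**Step 2: one level.** For $U\in SO(k)$ let $M=\frac12[\,I-U,\ -(I+U)\,]$. Its rows are orthonormal, so $M^TM$ is an orthogonal projector. For $u=(x,y)\in\mathbb R^{2k}$ put
$$q(u)=L^2\|Mu\|^2+\|u\|^2-2\sqrt k\,x_1+1-2\delta,\qquad\beta(u)=20L^2(\|u\|-3).$$
Define $g_U=\max\{q,\beta\}$ on $\|u\|\le4$, and $g_U=\beta$ elsewhere.

On $\|u\|\le4$ we have $-k\le q<20L^2$. So $g_U=\beta$ near the sphere $\|u\|=4$. Thus $g_U$ is locally convex, and hence convex. Moreover,
$$g_U=q\ \text{ on }\|u\|\le2,\qquad-k\le g_U(u)\le20L^2(1+\|u\|)\ \text{ everywhere.}\tag{11}$$

Now let $U$ be good, and put $\bar v=(v,0)$. Since $\|(I-U)x\|\le2\|Mu\|+2\|y\|$, condition (9) gives
$$2\sqrt k\,x_1\le2(1+\delta)\|u\|+4k\big(\|Mu\|+\|y\|\big)\le\|u\|^2+(1+\delta)^2+L^2\|Mu\|^2+L^2\|y\|^2+\frac{8k^2}{L^2}.$$
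Also $8k^2/L^2\le\delta$ and $M\bar v=0$. Therefore
$$q(u)+L^2\|y\|^2\ge-6\delta\ \text{ for all }u,\qquad q(\bar v)\le-2\delta.\tag{12}$$

**Step 3: nesting the levels.** Let $U_1,\dots,U_J$ be independent Haar rotations, each conditioned to be good. Starting from $w_1=0$, we construct centers $w_j$ that depend only on $U_1,\dots,U_{j-1}$ and satisfy
$$\|w_j\|,\ \|\nabla\phi(w_j)\|\le2(s_1+\dots+s_{j-1})\le\tfrac14.\tag{13}$$
Let $\ell_j$ be the affine function tangent to $-\phi$ at $w_j$, and define
$$h_j(w)=\ell_j(w)+\frac{s_j^2}L\,g_{U_j}\Big(\frac{w-w_j}{s_j}\Big),\qquad D(u)=\frac L{s_j^2}\,(\phi+\ell_j)(w_j+s_ju).$$
In this step and the next, $q$, $M$ and $\bar v$ refer to $U_j$.

By (10), $D(u)\ge\frac{L\rho}2\|y\|^2\ge L^2\|y\|^2$. On the segment from $w_j$ to $w_j+s_j\bar v$, the $y$-block is constant, so (10) and (13) give $\zeta\le0.35^2+0.25^2<\frac14$. There $\nabla^2\phi\preceq2H$, and so $D(\bar v)\le L/\rho\le\delta$.

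Let $u^*$ minimize $q+D$. It lies in the interior of the domain of $D$, because $\phi$ has infinite slope at the boundary. By (12), both $(q+D)(u^*)$ and $(q+D)(\bar v)$ lie in $[-6\delta,-\delta]$. Since $D$ is convex and $q$ is quadratic,
$$L^2\|Mu^*\|^2+\|u^*-\bar v\|^2\le(q+D)(\bar v)-(q+D)(u^*)\le5\delta<0.1^2.\tag{14}$$
Consequently $\|u^*\|\le1.1$, and $\|\nabla D(u^*)\|=\|\nabla q(u^*)\|\le0.2L+2.2+2\sqrt k\le L$.

Set $w_{j+1}=w_j+s_ju^*$. Since $\nabla\phi(w_{j+1})-\nabla\phi(w_j)=\frac{s_j}L\nabla D(u^*)$, condition (13) holds for $j+1$.

Finally put $h_{J+1}=\ell_{J+1}$ and $h^{(j)}=\max_{i\le j}h_i$, and define
$$\mathcal W=\operatorname{epi}h^{(J+1)}=\{(w,t):t\ge h^{(J+1)}(w)\}.$$

**Step 4: each level hides the next.** Let $Z_j$ be the closed ball of radius $s_j/5$ about $w_{j+1}$. Let $B_j$ and $B_j^+$ be the closed balls of radii $4s_j$ and $5s_j$ about $w_j$. Then $B_{j+1}^+\subset Z_j\subset B_j$.

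Write $w=w_j+s_ju$ and $r=\|u-u^*\|$, and consider the convex function $\psi(u)=\frac L{s_j^2}(h_j-\ell_{j+1})(w)$. The affine function $\frac L{s_j^2}(\ell_{j+1}-\ell_j)$ is tangent to $-D$ at $u^*$, and $\nabla q(u^*)=-\nabla D(u^*)$. So for $r\le1/5$, (11) gives
$$\psi(u)=(q+D)(u^*)+L^2\|M(u-u^*)\|^2+r^2.$$
This is negative at $r=0$, and at least $0.04-6\delta>1/50$ at $r=1/5$. Using convexity along rays for the first bound, we obtain
$$\psi\ge r/10\ \text{ if }r\ge1/5,\qquad\psi\le-\delta/2\ \text{ if }r\le5\tau.\tag{15}$$

On the other hand, (11) gives
$$-k\tau^2\le\frac L{s_j^2}(h_{j+1}-\ell_{j+1})(w)\le20L^2\tau(\tau+r),$$
which is trivial for $j=J$. The left side exceeds $-\delta/2$, and the right side is at most $r/10$ when $r\ge1/5$. Hence $h_{j+1}\le h_j$ outside $Z_j$, and $h_{j+1}\ge h_j$ on $B_{j+1}^+$. Since the balls are nested,
$$h^{(J+1)}=h^{(j)}\ \text{ outside }Z_j,\qquad h^{(j)}=h_j\ \text{ on }B_j^+.\tag{16}$$

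**Step 5: approximate solutions lie over $Z_J$.** By (16), the point $(w_{J+1},-\phi(w_{J+1}))$ is feasible. Its value is $1/\rho$. The gradient of $f$ there is $2\sqrt{1-\zeta}\,(\nabla\phi,1)$, with $\zeta\le1/4$. By convexity, every $(w,t)\in\mathcal W$ satisfies
$$f(w,t)-1/\rho\ge t-\ell_{J+1}(w)\ge0.$$
So $f^*=1/\rho$. If $w\notin Z_J$, then (15) and the choice of $J$ give
$$f(w,t)-f^*\ge\frac{s_J^2}{50L}=\frac1{5000L^{6J-5}}>\epsilon f^*.$$

**Step 6: simulating a projection.** We claim that, given $U_1,\dots,U_{j-1}$, the projection of any point $(p,t)$ onto $\operatorname{epi}h^{(j)}$ is determined by six products with $U_j$ or $U_j^T$.

First consider $\operatorname{epi}h_j$. Let $P=M^TM$ for $U=U_j$. A product with $P$ costs one product with $U_j$ and one with $U_j^T$. Compute $Pz$ for the three vectors
$$z=(e_1,0),\qquad z=\nabla\phi(w_j),\qquad z=p-w_j,$$
and let $E$ be the span of these vectors and their images. Then $E$ is invariant under $P$, and $P|_E$ is known.

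The reflection $2P_E-I$ commutes with $P$ and fixes the three vectors. So reflection in the affine space $w_j+E$ preserves both $h_j$ and $p$. The projection is unique, so it lies over $w_j+E$, where $h_j$ is known. It can therefore be computed.

Next we use a locality principle. If two closed convex sets coincide near a point, then that point is the projection of a query onto one set exactly when it is the projection onto the other. This holds because a local minimizer of a convex problem is global.

By (16), $h^{(j)}=h_j$ on a neighborhood of $B_j$. Outside $B_j$, it equals the convex function
$$\bar h(w)=\max\Big\{h^{(j-1)}(w),\ \ell_j(w)+\frac{s_j^2}L\,\beta\Big(\frac{w-w_j}{s_j}\Big)\Big\},$$
which does not involve $U_j$. Here $h^{(0)}=-\infty$. So the answer is the projection onto $\operatorname{epi}h_j$ if that projection lies over $B_j$, and is the projection onto $\operatorname{epi}\bar h$ otherwise. This proves the claim. The simulation rule is defined for every rotation, good or not.

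**Step 7: counting queries.** By averaging, it suffices to consider a deterministic algorithm with at most $N$ queries that succeeds with probability at least $2/3$ on the random set $\mathcal W$. Treat its output as one more query. Let $T_0=1$, and let $T_j$ be the index of the first query whose answer lies over $Z_j$, or $\infty$ if there is none. These indices are nondecreasing in $j$. By Step 5, success implies $T_J\le N+1$.

By (16) and locality, the runs on $\mathcal W$ and on $\operatorname{epi}h^{(j)}$ agree until an answer lies over $Z_j$, and this happens at the same query in both. Therefore $T_{j-1}$, and the run up to and including the choice of query $T_{j-1}$, depend only on $U_1,\dots,U_{j-1}$.

Fix these rotations and suppose that $T_{j-1}<\infty$. Put $m=\lfloor p_0k/1400\rfloor$. Use Step 6 to simulate up to $m$ queries, beginning with query $T_{j-1}$. Let $F$ be the span of the $x$-blocks of $w-w_j$ over the simulated answers $(w,t)$.

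Call level $j$ *fast* if $T_j<T_{j-1}+m$. In that case some simulated answer lies over $Z_j$. By (14), the unit fixed vector $v$ of $U_j$ is then within $0.3$ of $F$, so $\|P_Fv\|^2\ge0.9$. Apply Lemma 7 with $6m$ products and Markov's inequality, and divide by $p_0$ to account for the conditioning. This gives
$$\Pr[\text{level }j\text{ is fast}]\le\frac{120m}{0.9\,p_0k}\le\frac1{10}.$$

By Markov's inequality again, the probability that at least $J/2$ levels are fast is at most $1/5$. So on some instance the algorithm succeeds and fewer than $J/2$ levels are fast. On that instance $N\ge T_J-T_0\ge mJ/2=\Omega(kJ)$. ∎

## References

- Axelsson, O., and Lindskog, G. 1986. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48.
- Banks, J.; Garza-Vargas, J.; Kulkarni, A.; and Srivastava, N. 2023. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.* 23.
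- Becker, S.; Fadili, J.; and Ochs, P. 2019. On quasi-Newton forward-backward splitting: proximal calculus and convergence. *SIAM J. Optim.* 29.
- Braverman, M.; Hazan, E.; Simchowitz, M.; and Woodworth, B. 2020. The gradient complexity of linear regression. *COLT*.
- Cohen, M. B. 2016. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*.
- Dereziński, M.; Epperly, E. N.; and Meyer, R. A. 2026. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Diaconis, P., and Shahshahani, M. 1987. The subgroup algorithm for generating uniform random variables. *Probab. Engrg. Inform. Sci.* 1.
- Gilad-Bachrach, R.; Navot, A.; and Tishby, N. 2004. Bayes and Tukey meet at the center point. *COLT*.
- Giselsson, P., and Boyd, S. 2017. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control* 62.
- Gladin, E.; Alkousa, M.; and Gasnikov, A. 2021. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Autom. Remote Control* 82.
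- He, B. 1994. A new method for a class of linear variational inequalities. *Math. Program.* 66.
- Jiang, H.; Lee, Y. T.; Song, Z.; and Wong, S. C. 2020. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*.
- Khachiyan, L. G., and Todd, M. J. 1993. On the complexity of approximating the maximal inscribed ellipsoid for a polytope. *Math. Program.* 61.
- Lee, Y. T.; Sidford, A.; and Wong, S. C. 2015. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*.
- Lovász, L., and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Meckes, E. 2019. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Nemirovski, A.; Onn, S.; and Rothblum, U. G. 2010. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35.
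- Nemirovsky, A. S., and Yudin, D. B. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.
- Obozov, M., and Gasnikov, A. 2026. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.
- Pilanci, M., and Wainwright, M. J. 2016. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR* 17.
- Šidák, Z. 1967. Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62.
- Solodov, M. V., and Tseng, P. 1996. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.* 34.
- Szarek, S. J. 1991. Condition numbers of random matrices. *J. Complexity* 7.
- Tarasov, S. P.; Khachiyan, L. G.; and Erlikh, I. I. 1988. The method of inscribed ellipsoids. *Soviet Math. Dokl.* 37.
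- Wang, D., and Xu, J. 2018. Large scale constrained linear regression revisited: faster algorithms via preconditioning. *AAAI*. arXiv:1802.03337.
- Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NIPS*.
- Yang, J.; Chow, Y.-L.; Ré, C.; and Mahoney, M. W. 2016. Weighted SGD for $\ell_p$ regression with randomized preconditioning. *SODA*.
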